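# An $O(\sqrt{n}L)$-Iteration Algorithm for Linear Programming with a Uniform Bound on the Onset of Quadratic Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ye, Tapia and Zhang showed that $O(\sqrt nL)$-iteration complexity is compatible with asymptotic superlinear convergence. We strengthen their theorem by bounding the time at which fast convergence starts. Our algorithm works in exact real arithmetic. It is given a well-centered strictly feasible point and an upper bound $\bar\kappa$ on the absolute values of the entries of the simplex tableaux of the constraint matrix. It has $O(\sqrt nL)$-iteration complexity, and after $O(n^{1.5}\log(n\bar\kappa))$ iterations both the duality gap and the iterates converge Q-quadratically, the latter to the analytic center of the optimal set. One projection then gives an exact solution. The bound is independent of the right-hand side, the costs and the starting point. The best such bounds known to us have $n^{2.5}$ in place of $n^{1.5}$. Nondegeneracy is not assumed, and the result extends to monotone linear complementarity problems without strict complementarity.

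**Key words:** Linear programming, linear complementarity, quadratic convergence, analytic center, circuit imbalance

**Abbreviated title:** The onset of quadratic convergence for LP

## 1. Introduction

We study the linear program (LP)

$$\min\ c^Tx\quad\text{s.t.}\quad Ax=b,\ x\ge0,$$

together with its dual (LD)

$$\max\ b^Ty\quad\text{s.t.}\quad A^Ty+s=c,\ s\ge0 .$$

Here $A\in\mathbf R^{m\times n}$ has rank $m$, and $n\ge2$. A strictly feasible pair near the central path is assumed to be given. Iteration complexity refers to reducing the gap $x^Ts$ by the factor $2^{-L}$. We write $\kappa$ for the largest absolute value of an entry of $A_B^{-1}A$ over all bases $B$. This number, the *circuit imbalance*, is at most $\bar\chi_A=\max_B\|A_B^{-1}A\|$, and it equals 1 for totally unimodular $A$.

Ye, Tapia and Zhang [21] proved that a large-step form of the Mizuno–Todd–Ye algorithm [11] has complexity $O(\sqrt nL)$. They showed that its gap converges superlinearly if the iterates converge, and quadratically under nondegeneracy. Ye, Güler, Tapia and Zhang [20] and Mehrotra [10] removed both assumptions. Gonzaga and Tapia [6] showed that the iterates tend to the analytic center of the optimal set, and Potra [13] proved Q-superlinear convergence of the iterates for related methods. Complementarity problems are treated in [19] under strict complementarity, and in [15] without it. Ye [18] obtained finite termination by a projection.

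In these results, the time before the fast behavior appears depends on $b$ and $c$. Monteiro and Tsuchiya [12] showed that the Mizuno–Todd–Ye algorithm takes $O(n^{3.5}\log(\bar\chi_A^*+n)+n^2\log L)$ iterations, where $\bar\chi_A^*$ is the infimum of $\bar\chi$ over column scalings of $A$. Layered least squares steps remove the dependence on $L$. With them, Vavasis and Ye [17] needed $O(n^{3.5}\log(\bar\chi_A+n))$ iterations, and Dadush, Huiberts, Natura and Végh [3] needed $O(n^{2.5}\log n\,\log(\bar\chi_A^*+n))$. See also [1] for bounds in terms of the straight pieces of the central path. We know of no published iteration bound for general $b$ and $c$ that is logarithmic in the condition number, independent of $L$, and has an exponent below $2.5$. The recently announced strongly polynomial algorithms (see [22]) need no condition number, but have much larger exponents.

This note lowers the exponent to $1.5$. Given $\bar\kappa\ge\kappa$, our algorithm has iteration complexity

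$$O\big(\min\{\sqrt nL,\ \ n^{1.5}\log(n\bar\kappa)+\log L\}\big),$$

and it converges quadratically from iteration $O(n^{1.5}\log(n\bar\kappa))$ onward. The proof covers monotone linear complementarity problems, and hence convex quadratic programs, under the same assumptions on the input.

The idea is that changing the magnitudes of the positive components of an optimal solution does not change the optimal partition. We therefore run the predictor-corrector method on auxiliary problems in which these magnitudes span only a factor $(n\bar\kappa)^{O(n)}$. The difficulty is to construct those problems without knowing the solution.

Replacing the data by data of smaller range goes back to Tardos [16] and to Frank and Tardos [5]; see [7] for strictly convex quadratic programs. Our proximity arguments with circuits are in the style of Dadush, Natura and Végh [4], who solve (LP) through $O(mn)$ approximate subproblems. Our construction uses $O(n)$ subproblems.

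## 2. The Predictor-Corrector Algorithm

Products, quotients and square roots of vectors are taken componentwise. The norm $\|\cdot\|$ is Euclidean, and $e$ is the all-ones vector. Positive vectors $y,z$ are *within a factor* $\lambda$ if $z/\lambda\le y\le\lambda z$.

For $z=(x,s)\in\mathbf R^{2n}$ put $z'=(s,x)$ and $Q(z)=x^Ts$. Then $Q(y+z)=Q(y)+y^Tz'+Q(z)$. The index complementary to $i$ is denoted $i'$, so that $z'_i=z_{i'}$.

Let $H\in\mathbf R^{n\times2n}$ have rank $n$, and suppose that $Q\ge0$ on its null space $V$. The monotone linear complementarity problem (LCP) is

$$z\in q+V,\qquad z\ge0,\qquad Q(z)=0 .$$

We exclude the trivial case $q\in V$. Let $\kappa$ be the largest absolute value of an entry of $H_B^{-1}H$ over all bases $B$. Problems (LP) and (LD) correspond to $V=\ker A\times\operatorname{im}A^T$. For them $\kappa$ agrees with the earlier definition, since the nonbasic part of a dual tableau is the negative transpose of that of a primal one. Throughout,

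$$\bar\kappa\ge\kappa,\qquad \Gamma=(10n\bar\kappa)^3,\qquad \delta(z,\mu)=\|xs/\mu-e\| .$$

We are given $z^0\in q+V$ with $z^0>0$ and $\delta(z^0,\mu_0)\le1/4$. Dividing $q$ and $z^0$ by $\sqrt{\mu_0}$, we may take $\mu_0=1$.

The Newton system at $z>0$ is

$$s\,d_x+x\,d_s=r,\qquad d=(d_x,d_s)\in V. \tag{1}$$

We shall often use the inequality

$$\|d\|\le\|d_x+d_s\|\qquad\text{whenever }Q(d)\ge0. \tag{2}$$

Applied to $d\sqrt{z'/z}$, it shows that (1) has a unique solution, and that $\|d_xd_s\|\le\frac12\|r/\sqrt{xs}\|^2$. This gives the usual properties of the two steps [11, 19, 21].

* *Predictor.* If $\delta(z,\mu)\le1/4$ and $r=-xs$, then $\delta(z+\theta d,(1-\theta)\mu)\le1/2$ for $0\le\theta\le1/(3\sqrt n)$.
* *Corrector.* If $\delta(z,\mu)\le1/2$ and $r=\mu e-xs$, then $\delta(z+d,\mu)\le\delta(z,\mu)^2$.

In both cases the products stay positive along the step, so the new point is positive. A *predictor-corrector iteration* is a predictor with $\theta=1/(3\sqrt n)$ followed by a corrector. As in [21], a longer step $\theta<1$ may be taken if $\delta\le1/2$ holds along it.

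Suppose that $p+V$ contains a positive vector. It is standard [2, 8] that $p+V$ then contains exactly one positive $z$ with $zz'=e$, and that the corresponding complementarity problem has a nonempty, compact, convex solution set. We call this $z$ the *center* and denote it by $\zeta(p)$. The central path of (LCP) is $\sqrt\mu\,\zeta(q/\sqrt\mu)$.

**Lemma 1.** Let $z=\zeta(p)$ and $y\in p+V$.

(a) $\sum_iy_i/z_i\le n+Q(y)$.

(b) If $y>0$ and $\delta=\delta(y,1)<1$, then $(1-\delta)^2z\le y\le(1+\delta)^2z$.

(c) If $\tilde p\in p+h+V$ with $|h|\le z/\Gamma$, then $\zeta(\tilde p)$ exists and is within a factor $1.01$ of $z$.

**Proof.** Part (a) is the inequality $Q(z-y)\ge0$.

For (b), put $\rho=\sqrt{y/z}$, so that $\rho_i\rho_{i'}=\sqrt{y_iy_{i'}}$. Part (a) can be rewritten as the first inequality in

$$\sum_{i\le n}(\rho_i-\rho_{i'})^2\le\sum_{i\le n}(1-\rho_i\rho_{i'})^2\le\delta^2 .$$

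Thus $\rho_i$ and $\rho_{i'}$ differ by at most $\delta$, and their product is within $\delta$ of 1. Hence both lie in $[1-\delta,1+\delta]$.

For (c), apply (b) in $\tilde p+V$ to the positive vector $z+h$, which satisfies $\delta(z+h,1)\le3\sqrt n/\Gamma\le0.003$. ∎

The next lemma computes a center from a rough estimate. It uses an artificial variable in the manner of [9].

**Lemma 2.** Suppose that $p$, $w>0$ and $\Lambda\ge\Gamma$ are given, and that $\zeta(p)$ exists and is within a factor $\Lambda$ of $w$. Then $O(\sqrt n\log\Lambda)$ systems (1) suffice to find a positive $y\in p+V$ with $\delta(y,1)\le\Gamma^{-2}$.

**Proof.** Dividing all vectors by $\sqrt{w/w'}$ preserves complementary products and the form of (1). So we may assume that $z=\zeta(p)$ is within a factor $\Lambda$ of $e$. One system (1) at $e$ replaces $p$ by the point of $p+V$ with $p+p'=0$. By (2), $\|z-p\|\le2\sqrt n\Lambda$, and so $\|p\|\le4\sqrt n\Lambda$.

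Put $M=\Lambda^4$ and $r=Me-p$. Add a complementary pair $(\tau,\eta)$, and consider the affine space

$$y=p+\tau r+d,\qquad \eta=M^2+(1-\tau)Q(r)-r^Td',\qquad d\in V,\ \tau\in\mathbf R .$$

It has dimension $n+1$. It is monotone, because on its direction space the complementarity form equals

$$Q(\tau r+d)-\tau\big(\tau Q(r)+r^Td'\big)=Q(d).$$

Each of its Newton systems reduces to two systems (1) with the same matrix and one scalar equation.

The point $(Me,1,M^2)$ is central with parameter $M^2$. Run $O(\sqrt n\log\Lambda)$ predictor-corrector iterations from it, shortening the last step, to reach a point $(y,\tau,\eta)$ with parameter 1 and proximity at most $1/4$.

The artificial space also contains $(z,0,\eta_0)$. Since $Q(r)=nM^2-\|p\|^2/2\ge0$ and $\|r\|\le2\sqrt nM$, we have $\eta_0\ge M^2-4nM\Lambda\ge M^2/2$. By Lemma 1(a), the artificial center $(\hat y,\hat\tau,\hat\eta)$ satisfies

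$$\sum_i z_i/\hat y_i+\eta_0\hat\tau\le3n .$$

Lemma 1(b) now gives $y_i\ge1/(6n\Lambda)$ and $\tau\le12n/M^2$. As $|r_i|\le2M$, it follows that $|\tau r|\le144n^2\Lambda^{-3}y\le\Gamma^{-2}y$.

Therefore $y-\tau r\in p+V$ is positive and has proximity at most $1/2$. A further $O(\log\log\Gamma)$ correctors finish the computation. ∎

## 3. Compressing the Data

Let $P$ be the union of the supports of the solutions of (LCP). It is nonempty, and by convexity it is disjoint from $P'=\{j':j\in P\}$. Let $J$ be the set of the remaining indices. For linear programs $J$ is empty.

Let $z^*$ be the analytic center of the solution set, that is, the solution maximizing $\sum_{j\in P}\log z_j$. Then

$$\sum_{j\in P}g_j/z_j^*=0\qquad\text{for every }g\in V\text{ supported in }P. \tag{3}$$

Call $p\ge0$ *admissible* if its support is $P$. For such $p$, the vector $p+\varepsilon(z^0-z^*)$ is positive for small $\varepsilon>0$. So $z=\zeta(p)$ exists, and Lemma 1(a) gives

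$$\sum_ip_i/z_i\le n. \tag{4}$$

A nonzero vector of $V$ with minimal support is *elementary*. Its nonzero entries are within a factor $\kappa$ of each other in absolute value, since their ratios occur, up to sign, as tableau entries. Every $d\in V$ is a sum of at most $n$ elementary vectors $g$ such that $g_id_i>0$ whenever $g_i\ne0$ [14]. We call these the *terms* of $d$. They satisfy $|g|\le|d|$.

**Lemma 3.** Let $p$ be admissible and $z=\zeta(p)$.

(a) For every $\bar z\in q+V$ and every $j$,
$$z_j^*\le2n\kappa\,\max\{|\bar z_i|:\ z_i\le\Gamma z_j/4\}.$$

(b) Let $p^+\le\Gamma p$ be admissible, let $0<\lambda\le1$, and fix $i$. If $p_l^+\ge\lambda p_l$ whenever $p_l\ge z_i/(2n\kappa)$, then
$$\zeta(p^+)_i\ge\lambda z_i/(6n^2\Gamma).$$

(c) Suppose that $p_j>n$ and $p_l/p_j\le\max\{1,z_l^*/z_j^*\}$ for all $j,l\in P$. Then $z_j\le n\kappa$ for $j\notin P$, and $z_j\le2n^2\kappa^2p_j$ for $j\in P$.

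**Proof.** (a) Let $I=\{i:z_i\le\Gamma z_j/4\}$ and $\alpha=\max_{i\in I}|\bar z_i|$. Suppose that $z_j^*>2n\kappa\alpha$. Then some term $g$ of $z^*-\bar z$ has $g_j>\kappa\alpha$, so all its nonzero entries exceed $\alpha$ in absolute value. Consequently, if $i\in I$ and $g_i\ne0$, then $g_i>0$ and $i\in P$.

Rescale $g$ so that $h=g/z$ satisfies $\sum_{i\in I}h_i=1$. For $i\notin I$ we have $|h_i|\le4\kappa/\Gamma$. Hence

$$\sum_{i\notin I}|h_i|\le\varepsilon:=8n\kappa/\Gamma\le1/(125n).$$

Complementary pairs contained in $I$ contribute nothing to $Q(g)=Q(h)$, so $Q(g)\le\varepsilon$. For $d=z-p$ we have $Q(d)\le n$, and (4) gives

$$g^Td'=\sum_ih_i(1-p_{i'}/z_{i'})\ge1-n\varepsilon .$$

But $Q\ge0$ on $V$ implies $(g^Td')^2\le4Q(g)Q(d)\le4n\varepsilon$. This is a contradiction.

(b) If $p_i\ge z_i/2$, then (4) gives $\zeta(p^+)_i\ge p_i^+/n\ge\lambda z_i/(2n)$.

Otherwise some term $g$ of $z-p$ has $g_i\ge z_i/(2n)$, and $-p\le g\le z$. If $g_l<0$, then $p_l\ge|g_l|\ge z_i/(2n\kappa)$. Hence $y=p^++\lambda g/\Gamma$ satisfies $0\le y\le\Gamma p+z/\Gamma$. By (4), $Q(y)\le2n$. Lemma 1(a) now gives $3n\,\zeta(p^+)_i\ge y_i\ge\lambda z_i/(2n\Gamma)$.

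(c) By (4), $z_j>1$ on $P$. Let $g$ be a term of $z-p$ with $\|g\|_\infty>\kappa$. Its nonzero entries outside $P$ satisfy $1<g_i\le z_i$. Thus $P\cup\operatorname{supp}g$ lies in $\{i:z_i>1\}$, a set that contains no complementary pair. It follows that $z^*+\varepsilon g$ solves (LCP) for small $\varepsilon>0$, so $g$ is supported in $P$. Summing the terms gives $z_j\le n\kappa$ for $j\notin P$.

Now let $g$ be a term supported in $P$, with $g_j>0$. By (3), some $l$ has $-g_l/z_l^*\ge g_j/(nz_j^*)$. Then $z_l^*\le n\kappa z_j^*$, and

$$g_j\le\kappa|g_l|\le\kappa p_l\le n\kappa^2p_j .$$

Every other term has $g_j\le\kappa$. Summing gives the second bound. ∎

Part (a) bounds the solution of the *original* problem using the center of *any* admissible problem. We now describe the admissible problems that will be used.

Write $\lg=\log_\Gamma$, with $\lg0=\max\emptyset=-\infty$. A *scale map* is a continuous function $f:\mathbf R\to\mathbf R$ that is constant on each of finitely many open intervals, its *holes*, and has slope 1 elsewhere. One hole is a half-line $(-\infty,v)$, the others are bounded, and distinct holes are at distance at least 40. With $f$ we associate

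$$\psi(0)=0,\qquad\psi(a)=\operatorname{sign}(a)\,\Gamma^{f(\lg|a|)}\quad(a\ne0),$$

which acts on vectors componentwise. The function $\psi$ is nondecreasing, and $\psi(\lambda a)\le\lambda\psi(a)$ for $a\ge0$ and $\lambda\ge1$. The vector $\psi(z^*)$ is admissible.

Given $w>0$, choose a basis $B$ of $H$ greedily, scanning the columns in order of decreasing $w_i$. This takes one Gaussian elimination. Let $T$ be the $2n\times2n$ matrix whose rows in $B$ form $H_B^{-1}H$ and whose other rows vanish. Then

$$TV=\{0\},\qquad Ty-y\in V\ \text{ for all }y,\qquad|T_{ij}|\le\kappa,\qquad T_{ij}\ne0\ \Rightarrow\ w_j\le w_i .$$

In particular, $Tz^*=Tq$ can be computed. We shall use $\psi(Tq)$ in place of the unknown $T\psi(z^*)$.

To estimate the error, fix $i$ and suppose that $|y_j|\le\Gamma^t$ whenever $T_{ij}\ne0$. Then

$$\big|\psi(Ty)-T\psi(y)\big|_i\le
\begin{cases}\Gamma^{f(t)+1}&\text{always},\\[2pt]
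\Gamma^{f(t)-5}&\text{if }[t-6,t+1]\text{ meets no hole}.\end{cases}\tag{5}$$

Indeed, $|(Ty)_i|\le2n\kappa\Gamma^t$, so each of the two quantities being compared is at most $2n\kappa\Gamma^{f(t)}$ in absolute value. In the second case, $|\psi(a)-\Gamma^{f(t)-t}a|\le\Gamma^{f(t)-6}$ for all $|a|\le\Gamma^{t+1}$. The difference is then at most $(1+2n\kappa)\Gamma^{f(t)-6}$.

**Procedure (Compression)**

*Start.* Put $\hat w=\sqrt{z^0/(z^0)'}$. Let $f$ be the scale map with $f(0)=0$ whose holes are the components of

$$\{t<\max_i\lg\hat w_i:\ |t-\lg\hat w_i|>20\text{ for all }i\}.$$

Put $w=\psi(\hat w)$.

*Round.* While $f(-\infty)<2$, do the following.

1. Form $T$ from $w$. Put $\bar z=Tq$ and $\bar\ell(\sigma)=\max\{\lg|\bar z_i|:\lg w_i\le\sigma\}$.
2. For each hole $(u,v)$, put $\sigma=f(v)$. If $\bar\ell(\sigma+12)>u-2$, *split* the hole by removing $[\beta-20,\beta+20]$ from it, where $\beta=\bar\ell(\sigma+13)$.
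3. Let $D$ be the total length removed. Let $f^+$ be the scale map with the remaining holes that equals $f+1$ for large arguments.
4. Apply Lemma 2 with $p=\psi^+(\bar z)$, the estimate $w$, and $\Lambda=\Gamma^{D+2}$. Call the result $w^+$, and replace $(f,w)$ by $(f^+,w^+)$.

*Output.* Return the set $\{j:w_j>\Gamma\}$ and, for each $j$ in it, $a_j=\psi^{-1}(w_j)$.

**Lemma 4.** The Procedure is well defined. It returns $P$ and numbers $a_j$ within a factor $\Gamma$ of $z_j^*$, $j\in P$. It uses $O(n)$ Gaussian eliminations and $O(n^{1.5}\log\Gamma)$ systems (1).

**Proof.** We show that two properties hold at the start and after every round.

(A) The vector $w$ is within a factor 2 of $\zeta(\psi(z^*))$.

(B) For every hole $(u,v)$, if $\lg z_j^*>u-1$, then $\lg w_j\ge f(v)+8$.

*The start.* Let $z=\zeta(q)$. By Lemma 1(b), $\hat w$ is within a factor $5/3$ of $z$. Hence $w$ is within the same factor of $\psi(z)$. The numbers $\lg\hat w_i$ are symmetric about 0, so $f$ is odd on an interval containing all the $\lg z_i$. Thus $\psi(z)\psi(z)'=e$, and $\psi(z)$ is its own center.

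Form $T$ from $\hat w$. Both $z$ and $z^*$ are at most $2n\hat w$, by (4). So the second case of (5) applies to both, with $t=\lg\hat w_i+1$. Since $Tz=Tz^*$, we obtain

$$|T\psi(z^*)-T\psi(z)|\le2\Gamma^{-4}w\le\psi(z)/\Gamma .$$

Lemma 1(c) gives (A).

If $\lg z_j^*>u-1$, then $\lg\hat w_j>u-2$. By the choice of the holes, this forces $\lg\hat w_j\ge v+20$, which gives (B).

*Estimates within a round.* Assume (A) and (B), and put

$$\ell(\sigma)=\max\{\lg z_j^*:\lg w_j\le\sigma\}.$$

By (4),

$$f(\lg z_j^*)<\lg w_j+1\qquad(j\in P). \tag{6}$$

The identity $\bar z=Tz^*$ and Lemma 3(a) give, respectively,

$$\bar\ell(\sigma)\le\ell(\sigma)+1,\qquad\ell(\sigma)\le\bar\ell(\sigma+1)+1\qquad\text{for all }\sigma. \tag{7}$$

Suppose that $(u,v)$ is split. With $\sigma=f(v)$, let $t_1=\ell(\sigma+12)$ and $t_2=\ell(\sigma+13)$. Then $t_1\le t_2$, and

$$u-3<t_1\le\beta+1,\qquad\beta-1\le t_2\le v+14. \tag{8}$$

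The last inequality follows from (6), because $f$ has slope 1 on $[v,v+40]$. The others follow from (7) and the splitting test. We also have $u-2<\beta\le v+15$. So the hole is replaced by whichever of $(u,\beta-20)$ and $(\beta+20,v)$ are nonempty, and $f^+$ is a scale map.

Put $z^+=\zeta(\psi^+(z^*))$. The function $f^+-f-1$ is nondecreasing, with values in $[-D,0]$. We apply Lemma 3(b) to $p=\psi(z^*)$ and $p^+=\psi^+(z^*)$ in two ways.

First take $\lambda=\Gamma^{-D}$, and use the conclusion for both $i$ and $i'$. This shows that

$$z^+\text{ is within a factor }12n^2\Gamma^{D+1}\text{ of }w. \tag{9}$$

Next suppose that $\lg w_i\ge f(t)+1$. Every $l$ with $p_l\ge\zeta(p)_i/(2n\kappa)$ then has $p_l>\Gamma^{f(t)}$, and hence $\lg z_l^*>t$. We may therefore take $\lambda=\Gamma^{f^+(t)-f(t)-1}$, which gives

$$\lg w_i\ge f(t)+1\quad\Longrightarrow\quad\lg(z_i^+/2)-f^+(t)\ge\lg w_i-f(t)-3. \tag{10}$$

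*The new holes.* We claim that for each hole $(\tilde u,\tilde v)$ of $f^+$ there is a threshold $\alpha$ such that

$$\ell(\alpha)\le\tilde u-1,\qquad\text{and}\qquad\lg w_i>\alpha\ \Rightarrow\ \lg(z_i^+/2)\ge f^+(\tilde v)+8. \tag{11}$$

Let $(u,v)$ be the old hole containing it, and let $\sigma=f(v)$. In each of the three cases below, the second assertion comes from (10) with $t=v$.

* If the hole was not split, take $\alpha=\sigma+11$. The first assertion follows from (7) and the failure of the splitting test.
* For the upper piece $(\beta+20,v)$, take $\alpha=\sigma+12$ and use (8).
* For the lower piece $(u,\beta-20)$, take $\alpha=\sigma+7$ and use (B). Here (10) gives the lower bound $f^+(v)+4$. This suffices, because $\beta\le v+15$ implies $f^+(v)\ge f^+(\beta-20)+5$.

*The new problem.* Put $h=\psi^+(\bar z)-T\psi^+(z^*)$. We show that $|h|\le z^+/\Gamma$. Fix $i$ and let $t=\ell(\lg w_i)$. If $t=-\infty$, then $h_i=0$. Otherwise (5) applies to $f^+$ and $y=z^*$, and there are two cases.

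Suppose first that $[t-6,t+1]$ meets a new hole $(\tilde u,\tilde v)$. Then $t>\tilde u-1$, so $\lg w_i$ exceeds the threshold in (11). Since $t<\tilde v+6$, we get $\lg z_i^+\ge f^+(t)+2$. The first bound in (5) gives $|h_i|\le z_i^+/\Gamma$.

Suppose next that $[t-6,t+1]$ meets no new hole. Choose $j$ with $\lg z_j^*=t$ and $w_j\le w_i$. Then $\lg w_j\ge f(t-2)+1$. This follows from (6) if $[t-2,t]$ meets no old hole, and from (B) if it meets one. By (10),

$$\lg z_i^+\ge f^+(t-2)-2\ge f^+(t)-4 .$$

The second bound in (5) again gives $|h_i|\le z_i^+/\Gamma$.

By Lemma 1(c), $\zeta(\psi^+(\bar z))$ exists and is within a factor $1.01$ of $z^+$. By (9), it is within a factor $\Gamma^{D+2}$ of $w$. So Lemma 2 applies in step 4, and by Lemma 1(b) its result satisfies (A). Property (B) then follows from (11).

*The number of rounds.* Give a hole $(u,v)$ the weight

$$N=\#\{j\in P:\ u-3<\lg z_j^*\le v+14\}.$$

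The initial weights sum to at most $n$. If a hole is split, then by (8) both $t_1$ and $t_2$ lie in the range that it counts, so $N\ge1$. Its pieces count the disjoint subranges $(u-3,\beta-6]$ and $(\beta+17,v+14]$. The first omits $t_2$ and the second omits $t_1$. Thus each piece has weight at most $N-1$, and their weights sum to at most $N$.

By induction on $N$, a hole and its descendants undergo at most $\max\{0,2N-1\}$ splits. There are therefore at most $2n$ splits in all, and $\sum D\le80n$.

Initially $f(-\infty)\ge-40n$, and each round adds $1-D$ to this value. Hence there are at most $120n+2$ rounds. By Lemma 2, the total number of systems is

$$O\Big(\sqrt n\,\log\Gamma\sum(D+2)\Big)=O(n^{1.5}\log\Gamma).$$

*The output.* At the end, $p=\psi(z^*)$ is at least $\Gamma^2$ on $P$, and Lemma 3(c) applies. Together with (4) and (A), it shows that $w_j>\Gamma$ exactly when $j\in P$, and that

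$$|\lg w_j-f(\lg z_j^*)|<1\qquad(j\in P).$$

By (B), for each such $j$ and each hole $(u,v)$, either $\lg z_j^*\le u-1$ or $\lg z_j^*\ge v+7$. So $f$ has slope 1 within distance 1 of $\lg z_j^*$. It follows that $\psi^{-1}(w_j)$ is uniquely defined and is within a factor $\Gamma$ of $z_j^*$. ∎

## 4. Quadratic Convergence

Put $\xi=\min_{j\in P}z_j^*$. We measure the error of a point in the fixed weighted norm

$$E(z)=\big\|(z-z^*)/\max\{z^*,\xi e\}\big\| .$$

Call a pair $(z,\mu)$ *final* if

$$z\in q+V,\qquad z>0,\qquad\delta(z,\mu)\le\Gamma^{-2},\qquad0<\mu\le\Gamma^{-8}\xi^2 .$$

The output of the Procedure leads to a final pair. Put $\hat\xi=\min_{j\in P}a_j$ and $\mu=\Gamma^{-10}\hat\xi^2$, so that $\mu\le\Gamma^{-8}\xi^2$. Define $w_j=a_j/\sqrt\mu$ and $w_{j'}=1/w_j$ for $j\in P$, and $w_j=1$ for $j\in J$. Apply (4) and Lemma 3(c) to $p=z^*/\sqrt\mu$. They show that $\zeta(q/\sqrt\mu)$ is within a factor $\Gamma^2$ of $w$. One more use of Lemma 2, followed by multiplication by $\sqrt\mu$, gives a final pair.

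From a final pair, the *long step* to a parameter $\mu^+\in(0,\mu]$ is defined as follows. Put

$$w_j=z_j,\quad w_{j'}=\mu^+/z_j\quad(j\in P),\qquad w_j=\sqrt{\mu^+z_j/z_{j'}}\quad(j\in J).$$

Let $z^+\in q+V$ solve

$$z^+/w+(z^+/w)'=2e. \tag{12}$$

This is the equation $xs=\mu^+e$ linearized at $w$, and it requires one system (1). The choice of $w$ reflects the known orders $1$, $\sqrt\mu$ and $\mu$ of the variables in $P$, $J$ and $P'$; compare [15].

**Lemma 5.** Let $(z,\mu)$ be final and let $0<\mu^+\le\mu$.

(a) The point of $q+V$ supported in $P$ that minimizes $\|(y-z)_P/z_P\|$ is a solution of (LCP) with support $P$.

(b) The pair $(z^+,\mu^+)$ is final.

(c) $E(z)\le6\Gamma^{-2}$. If $\mu^+\le\mu^5/\xi^8$, then $E(z^+)\le17E(z)^2$.

**Proof.** Put $\nu=\mu/\xi^2$ and $\varepsilon=\Gamma^2\sqrt\nu\le\Gamma^{-2}$. By Lemma 1(b), $z$ is within a factor 2 of the central point with parameter $\mu$. So (4) and Lemma 3(c) give

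$$\frac{z_j^*}{2n}\le z_j\le4n^2\kappa^2z_j^*\ \text{ on }P,\qquad
\frac{\sqrt\mu}{2n\kappa}\le z_j\le2n\kappa\sqrt\mu\ \text{ on }J,\qquad
z_j\le\frac{2n\mu}{\xi}\ \text{ on }P'. \tag{13}$$

Write $z-z^*=g^0+g^1+g^2$. Here $g^2$ is the sum of the terms whose support meets $P'$, and $g^1$ is the sum of the other terms whose support meets $J$. The remainder $g^0$ is supported in $P$. By (13),

$$\|g^1\|_\infty\le2n^2\kappa^2\sqrt\mu,\qquad\|g^2\|_\infty\le2n^2\kappa\mu/\xi. \tag{14}$$

(a) By (13) and (14), the candidate $z^*+g^0$ has objective value at most $\varepsilon<1$. The minimizer is therefore positive on $P$. This is Ye's termination argument [18].

(b) Put $\gamma=\mu^+/\mu$. Let $\hat z$ equal $z$ on $P$, $\sqrt\gamma z$ on $J$, and $\gamma z$ on $P'$. The definition of $w$ gives $\|\hat z/w-e\|\le\delta(z,\mu)$. The point

$$y=z^*+g^0+\sqrt\gamma\,g^1+\gamma g^2$$

lies in $q+V$. By (13) and (14), it satisfies $|y-\hat z|\le8n^3\kappa^2\sqrt\nu\,\hat z$. Hence $r=y/w-e$ has $\|r\|\le\delta(z,\mu)+\varepsilon\le2\Gamma^{-2}$.

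Let $h=z^+/w-e$. By (12), $h'=-h$. Since $Q(h-r)=Q(z^+-y)/\mu^+\ge0$, inequality (2) gives $\|h-r\|\le\sqrt2\|r\|$. Thus $\|h\|\le6\Gamma^{-2}$, and $z^+>0$. Finally,

$$z_j^+z_{j'}^+/\mu^+=1-h_j^2, \tag{15}$$

so $\delta(z^+,\mu^+)\le36\Gamma^{-4}\le\Gamma^{-2}$.

(c) We have $Q(g^0)=0$, while $Q\ge0$ on $V$. Hence $(g^0)^Td'=0$ for every $d\in V$. As $(g^0)^T(z^*)'=0$, it follows that $(g^0)^Tz'=0$.

Define vectors indexed by $P$ by

$$\rho_j=z_j/z_j^*,\qquad t_j=g_j^0/z_j^*,\qquad\phi_j=z_jz_{j'}/\mu .$$

By (14), $\rho=e+t+\omega$ with $\|\omega\|\le\varepsilon$. The identity just proved says that $\sum t_j\phi_j/\rho_j=0$, and (3) says that $\sum t_j=0$. Subtracting,

$$\sum t_j^2/\rho_j=\sum t_j(\phi_j-1-\omega_j)/\rho_j .$$

By the Cauchy–Schwarz inequality,

$$\|t\|\le\sqrt{\max\rho/\min\rho}\ \big(\|\phi-e\|+\varepsilon\big).$$

By (13), the ratio under the root is at most $\Gamma$. Therefore $\|\rho-e\|\le3\Gamma^{-3/2}$, and the ratio is in fact less than 4. The coordinates outside $P$ contribute at most $\varepsilon$ to $E(z)$. We conclude that

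$$E(z)\le2\|\phi-e\|+4\varepsilon\le6\Gamma^{-2}. \tag{16}$$

Now apply (16) to the final pair $(z^+,\mu^+)$. On $P$ we have $h_j=z_j^+/z_j-1$, so $\|h_P\|\le2(E(z)+E(z^+))$. With (15), this gives

$$E(z^+)\le16E(z)^2+16E(z^+)^2+4\Gamma^2\sqrt{\mu^+}/\xi. \tag{17}$$

Choose $j\in P$ with $z_j^*=\xi$. Then $E(z)\ge z_{j'}/\xi=\phi_j\nu/\rho_j\ge\nu/2$. If $\mu^+\le\mu^5/\xi^8$, the last term of (17) is at most $4\varepsilon\nu^2\le16\Gamma^{-2}E(z)^2$. Since $16E(z^+)\le10^{-3}$, the result follows. ∎

We can now assemble the algorithm.

**Algorithm (Predictor-corrector with compression)**

*Stage 1.* Generate $(z^k,\mu_k)$ from $(z^0,1)$ by predictor-corrector iterations. Alongside, run the Procedure and then the computation of a final pair $(\tilde z,\tilde\mu)$. In each iteration, advance this side computation by one system (1) or one Gaussian elimination.

*Transition.* Suppose that the side computation is complete at iteration $k_0-1$. Obtain $z^{k_0}$ by a long step from $(\tilde z,\tilde\mu)$ to $\mu_{k_0}=\min\{\tilde\mu,\mu_{k_0-1}/2\}$.

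*Stage 2.* For $k\ge k_0$, obtain $z^{k+1}$ by a long step from $(z^k,\mu_k)$ to

$$\mu_{k+1}=\min\{\mu_k^2,\ \mu_k^5/(\Gamma\hat\xi)^8\}.$$

An iteration of Stage 1 uses at most three matrix factorizations and $O(n^3)$ operations. An iteration of Stage 2 solves a single linear system.

**Theorem.** Let (LCP) be monotone with $q\notin V$; in particular, it may be the pair (LP), (LD). Suppose that we are given $\bar\kappa\ge\kappa$ and a strictly feasible $z^0$ with $\delta(z^0,1)\le1/4$. Then:

(i) Every $z^k$ is strictly feasible, and the Algorithm has iteration complexity $O(\sqrt nL)$.

(ii) $k_0=O(n^{1.5}\log(n\bar\kappa))$, with an absolute implied constant.

Moreover, for every $k\ge k_0$:

(iii) The gap converges Q-quadratically, with $\mu_k\le2^{-2^{k-k_0}}$ and
$$(x^{k+1})^Ts^{k+1}\le\tfrac2n\big((x^k)^Ts^k\big)^2 .$$

(iv) The same holds componentwise: $x_j^{k+1}s_j^{k+1}\le2(x_j^ks_j^k)^2$ for every $j$.

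(v) The iterates converge Q-quadratically to the analytic center $z^*$:
$$E(z^k)\le10^{-5},\qquad E(z^{k+1})\le17E(z^k)^2 .$$

(vi) One weighted least squares projection of $z^k$ gives an exact solution of maximal support. For (LP) and (LD), this is a strictly complementary optimal pair.

**Proof.** By Lemma 4, $\xi\le\Gamma\hat\xi$. By Lemma 5(b), the pair $(z^k,\mu_k)$ is final for every $k\ge k_0$. Thus all iterates are strictly feasible and satisfy $\delta(z^k,\mu_k)\le1/4$. Every iteration multiplies $\mu_k$ by at most $1-1/(3\sqrt n)$, which proves (i).

Lemma 4 and the one additional use of Lemma 2 give (ii).

For $k\ge k_0$ we have $\mu_k\le1/2$, $\mu_{k+1}\le\mu_k^2$ and $|x_j^ks_j^k/\mu_k-1|\le\Gamma^{-2}$. These inequalities give (iii) and (iv).

Since $\mu_{k+1}\le\mu_k^5/\xi^8$, Lemma 5(c) gives (v). Lemma 5(a) gives (vi). ∎

## 5. Further Remarks

The bound $\bar\kappa$ is not needed if the aim is (i) together with an exact solution. Following the guessing device of [17], run the side computation with $\bar\kappa=(2n)^{2^l}$ for $l=0,1,\dots$. Abandon a run if it exceeds its iteration bound, calls for an undefined operation, or ends with a projection that does not solve (LCP). The budgets grow geometrically, and every guess $\bar\kappa\ge\kappa$ succeeds. An exact solution is thus found in $O(n^{1.5}\log(n\kappa))$ iterations, while the predictor-corrector iterations preserve (i).

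For linear programs this bound can be made scaling invariant. In $O(m^2n^2+n^3)$ operations, the method of [3] finds a positive diagonal matrix $R$ with $\bar\chi_{AR}\le n(\bar\chi_A^*)^3$. Column scaling preserves the centrality of the starting point. After this preprocessing, an exact solution takes $O(n^{1.5}\log(n+\bar\chi_A^*))$ iterations.

The logarithms in the Procedure are only notation. If a hole $(u,v)$ is stored as $(\Gamma^u,\Gamma^v)$, then arithmetic operations, comparisons and square roots suffice. We make no claim about bit complexity or about the effect of rounding errors.

Conclusion (ii) concerns the modified algorithm, whose side computation changes $q$ and so leaves the original central path. The theorem does not improve the bound of [12] for the unmodified Mizuno–Todd–Ye algorithm. We do not know whether the exponent $1.5$ can be lowered.
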